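# The Iteration Count of Long-Step Affine Scaling on Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the affine-scaling algorithm takes on a large random linear program. The constraint matrix is $m\times n$ and Gaussian, with $m/n\to\rho\in(0,1)$. The costs lie in $[0,1]$ and have a limiting distribution with no atom at zero, and the vector of ones is a feasible starting point. Each step goes a fixed fraction $\alpha\in(0,1)$ of the way to the boundary. For fixed $\varepsilon$, the number of iterations that reduces the optimality gap to $\varepsilon$ times its initial value is asymptotic in probability to $\Gamma(\varepsilon)\sqrt{2\log n}/\alpha$, for an explicit function $\Gamma$. As $\varepsilon\to0$ we have $\Gamma(\varepsilon)\sim\frac12\log(1/\varepsilon)$, whatever $\rho$ and the cost distribution may be. No rule with step fractions at most $\alpha$ is asymptotically faster.

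**Key Words.** Linear programming, Affine scaling, Average-case analysis, Cavity method.

**1. Introduction.** This paper counts the iterations of Dikin's affine-scaling algorithm [8], in the long-step form of Vanderbei, Meketon, and Freedman [15], on random dense problems. Those authors stepped 97% of the way to the boundary and fitted the formula $7.39\,m^{-0.019}n^{0.169}$ to their iteration counts. Their aim was to predict the behavior on larger problems.

We answer that question for a Gaussian model of the kind introduced by Todd [13], with a feasible start and $m$ proportional to $n$. If first $n\to\infty$ and then the relative accuracy $\varepsilon\to0$, the number of iterations is asymptotic to

$$\frac1\alpha\sqrt{\frac{\log n}{2}}\;\log\frac1\varepsilon .$$

This holds for every $\alpha<1$, with no centering steps or other safeguards. To our knowledge it is the first exact asymptotic iteration count for a long-step interior method on a model of random linear programs.

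On general problems the algorithm converges to an optimum when $\alpha\le2/3$ [14], and it can fail when $\alpha=0.999$ [10]. For other interior methods on Todd's models, Ye [17] proved an $O(\sqrt n\log n)$ iteration bound with high probability, and Anstreicher, Ji, Potra, and Ye [2] proved an $O(n\log n)$ bound in expectation. Those bounds are for exact termination, whereas ours is for fixed relative accuracy. Logarithmic factors coming from the largest coordinate of a random vector appear in the "anticipated" analysis of Mizuno, Todd, and Ye [11]. That analysis treats the scaled null space as freshly random at each iteration. Here the matrix is drawn once.

We use the leave-one-out, or cavity, method. It has been developed for convex estimators [9] and for first-order iterations [3], [7]; related mean-field limits are in [5], [6]. Our additional task is to control the *largest* coordinate over a growing number of least-squares steps, whose lengths are determined by that coordinate.

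**2. The Algorithm and the Main Result.** The problem is to minimize $c\cdot x$ subject to $Ax=b$, $x\ge0$. Call its optimal value $z^*$. Products, powers, and quotients of vectors are taken componentwise. For $x>0$ let $X=\operatorname{diag}(x)$ and

$$M=AX^2A^T,\quad w=M^{-1}AX^2c,\quad r=c-A^Tw,\quad u=xr,\quad \gamma=\max_iu_i. \tag{1}$$

Thus $u=PXc$, where $P$ projects onto the null space of $AX$. A step of *length* $h_k$ is

$$x^{k+1}=x^k(\mathbf 1-\theta^k),\qquad \theta^k=h_ku^k. \tag{2}$$

Its *fraction* is $h_k\gamma_k$, and the algorithm takes $h_k=\alpha/\gamma_k$. We call $t_k=\sum_{l<k}h_l$ the *time*. Let $N(\varepsilon)$ be the first $k$ with $c\cdot x^k-z^*\le\varepsilon(c\cdot x^0-z^*)$.

ASSUMPTIONS

(i) *The entries of $A$ are independent $N(0,1/m)$ variables, and $m/n\to\rho\in(0,1)$.*

(ii) *The vector $c\in[0,1]^n$ is deterministic, and the empirical distribution of its entries converges to a law $\pi$ with $\pi(\{0\})=0$.*

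(iii) *$b=A\mathbf 1$ and $x^0=\mathbf 1$.*

Independent uniform costs are covered by conditioning. Since $c\cdot Xu=|u|^2$ and $c\ge0$, we have $\gamma>0$ almost surely for large $n$.

To define the constant, let $c\sim\pi$ and $g\sim N(0,1)$ be independent scalars. For $t,\mu,\tau>0$ put

$$z=1+\tau g-\mu(1+tc),\quad D=\sqrt{z^2+4\mu},\quad x=\tfrac12(z+D),\quad \ell=x/D. \tag{3}$$

We will show that the equations

$$E\ell=\rho,\qquad E(x-1)^2=\rho\tau^2 \tag{4}$$

determine $\mu(t)$ and $\tau(t)$. A dot denotes the derivative in $t$ at fixed $(c,g)$. Set

$$v(t)=E\,cx,\qquad \sigma(t)=\frac1{2\mu}\left(\frac{E\dot x^2-\rho\dot\tau^2}{E\,D^{-2}}\right)^{1/2},\qquad \Gamma(\varepsilon)=\int_0^{t_\varepsilon}\sigma(t)\,dt, \tag{5}$$

where $t_\varepsilon$ solves $v(t_\varepsilon)-v(\infty)=\varepsilon(Ec-v(\infty))$.

THEOREM. *Assume* (i)–(iii), *and fix $\alpha,\varepsilon\in(0,1)$.*

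(a) *$N(\varepsilon)/\sqrt{2\log n}\to\Gamma(\varepsilon)/\alpha$ in probability, and $0<\Gamma(\varepsilon)<\infty$.*

(b) *Fix $\eta>0$. With probability tending to one, every sequence of step fractions in $(0,\alpha]$, even one chosen with knowledge of the data, has $N(\varepsilon)\ge(1-\eta)\Gamma(\varepsilon)\sqrt{2\log n}/\alpha$.*

(c) *The function $\Gamma$ satisfies $\Gamma(\varepsilon)\sim\frac12\log(1/\varepsilon)$ as $\varepsilon\to0$.*

A heuristic explains the factor $\frac12$. At a large time $t$ we expect $u\approx P\mathbf 1/t$. The squares of the off-diagonal entries in row $i$ of $P$ sum to $P_{ii}(1-P_{ii})\le\frac14$. If their signs were random, $\gamma$ would be about $\sqrt{2\log n}/(2t)$, while the gap decays like $1/t$.

For the proof, fix a time horizon $T$, take $n$ large, and put

$$L=\sqrt{2\log n},\qquad K=\lceil L\log L\rceil .$$

Constants $C$ may depend on $\alpha,\rho,\pi,T$. The symbol $\Lambda$ denotes a bound of the form $\exp(CL^{3/2})=n^{o(1)}$. Both may change from line to line. An event is *very likely* if it fails with probability $O(\exp(-L^p))$ for every $p$.

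We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|y\|_p=(n^{-1}\sum|y_i|^p)^{1/p}$. For a matrix, $\|\cdot\|_p$ is the same expression in its singular values. These norms satisfy Hölder's inequality, and $\|\cdot\|_\infty$ is the operator norm. The columns of $A$ are $a_i$.

We use Gaussian concentration for Lipschitz functions, the Hanson–Wright inequality, and the following facts (see [16] for the tools).

(A) Very likely, $\|A\|_\infty\le C$, and the least singular value stays above $1/C$ when any set of at most $\delta_0n$ columns is replaced by zeros. Here $\delta_0>0$ is a constant. This follows from the Gaussian singular value bounds and a union bound.

(B) Very likely, $\|d\|_2\le C\|d\|_1$ whenever $Ad=0$ (Kashin's theorem). Hence every feasible $x$ with $c\cdot x\le c\cdot\mathbf 1$ has $\|x\|_2\le C_0$, with $C_0$ independent of $T$. Indeed, for $d=x-\mathbf 1$ and small $\delta$, the coordinates with $c_i<\delta$ carry at most half of $\|d\|_1$ by Cauchy–Schwarz. The others carry at most $1+1/\delta$.

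(C) With probability tending to one, $\|r^0\|_\infty\le CL$, and $\|(I-P_0)(sc+s'(r^0)^2)\|_2\ge(|s|+|s'|)/C$ for all real $s,s'$.

To see (C), note that by rotation invariance $r^0$ is $(1-\rho+o(1))c$ plus $(\rho(1-\rho)Ec^2+o(1))^{1/2}$ times a standard Gaussian vector. So both the length of $(r^0)^2$ and its distance from $\operatorname{span}(c,r^0)$ are of order $\sqrt n$. Given $r^0$, the row space of $A$ is spanned by $c-r^0=(I-P_0)c$ and a uniformly random $(m-1)$-dimensional subspace of $\{c,r^0\}^\perp$. Projection onto this subspace retains a fraction $\sqrt\rho+o(1)$ of that distance.

**3. Gaussian Fields.** The step lengths depend on $A$, so we treat all *schedules* $h=(h_0,\dots,h_K)\in[0,1]^{K+1}$ at once. We first truncate the iteration. The truncation is removed in Section 4.

Let $f(x,r)=L^{-9}r+\chi_1(x)\chi_2(r)$, with $\chi_1,\chi_2$ smooth. Here $\chi_1\ge0$ equals $x^2-L^{-9}$ on $[L^{-4},L^4]$, and $\chi_2$ is nondecreasing and equals $r$ on $[-L^2,L^2]$. Both functions and their first two derivatives are bounded by $L^C$. Thus $f=x^2r$ on

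$$\mathcal R=[L^{-4},L^4]\times[-L^2,L^2].$$

Consider the recursion

$$x^0=\mathbf 1,\quad r^k=c-A^Tw^k,\quad Af^k=\varphi^k,\quad x^{k+1}=x^k-h_kf^k, \tag{6}$$

where $f^k=f(x^k,r^k)$. The *forcing* $\varphi^k\in R^m$ is zero unless we say otherwise.

Suppose the singular values of $A$ lie in $[1/C,C]$. Then $w\mapsto-Af(x,c-A^Tw)$ is strongly monotone with modulus $L^{-C}$. So (6) has a unique solution, and each step magnifies errors by at most $L^C$. Since $L^{CK}\le\Lambda$, we obtain *stability*: a sequence satisfying (6) with Euclidean errors at most $\eta$ is within $\Lambda\eta$ of the solution. In particular, $|w^k|$ and $|f^k|$ are at most $\Lambda\sqrt n$.

Let $H_{kl}=\partial w^k/\partial\varphi^l$ at zero forcing. If $F_x,F_r$ are the diagonal matrices of partial derivatives of $f$ at step $k$, the linearized recursion is

$$\delta w^k=(AF_rA^T)^{-1}(AF_x\delta x^k-\delta\varphi^k),\qquad \delta x^{k+1}=\delta x^k-h_k(F_x\delta x^k-F_rA^T\delta w^k). \tag{7}$$

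Hence $\|H_{kl}\|_\infty\le\Lambda$. Changing $A$ and the matrices $F_x,F_r$ by $\eta$ in Frobenius norm changes $H_{kl}$ by at most $\Lambda\eta$ in that norm. Define the *fields* $\xi^k\in R^n$, and three related quantities, by

$$\xi^k=A^Tw^k+\sum_{l\le k}\frac{\operatorname{tr}H_{kl}}m f^l,\quad W^k=\frac{w^k}{\sqrt m},\quad Z^k=\sum_{l<k}h_l\xi^l,\quad Y^k=\sum_{l<k}h_lW^l. \tag{8}$$

A superscript $(i)$ refers to the recursion with $a_i$ replaced by zero.

PROPOSITION 1. *For a fixed schedule it is very likely that, for all $i$ and $k$,*

$$|w^k-w^{k,(i)}|\le\Lambda,\qquad |\xi_i^k-a_i\cdot w^{k,(i)}|\le\Lambda/\sqrt n, \tag{9}$$

$$\Big|a_i^T\Big(\sum_{j\ne i}(F_r)_{jj}a_ja_j^T\Big)^{-1}a_i-\frac1m\operatorname{tr}(AF_rA^T)^{-1}\Big|\le\Lambda/\sqrt n. \tag{10}$$

PROOF. Condition on the columns other than $a_i$. Very likely $|a_i|\le2$ and $|a_i\cdot w^{k,(i)}|\le\Lambda$. The solution without $a_i$ then satisfies the full recursion with errors at most $\Lambda$, so the two solutions differ by at most $\Lambda$. Consequently $|f_i^k|\le\Lambda$ and $|H_{kl}-H^{(i)}_{kl}|\le\Lambda$. By Hanson–Wright, very likely

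$$a_i^TH^{(i)}_{kl}a_i=\operatorname{tr}H_{kl}/m+O(\Lambda/\sqrt n).$$

Apart from coordinate $i$, the full solution solves the recursion without $a_i$ under the forcing $\varphi^l=-f_i^la_i$. The linear response of $(x^k,r^k)$ to this forcing is $\sum_lf_i^lS_{kl}a_i$, for matrices $S_{kl}$ that are independent of $a_i$ and have operator norm at most $\Lambda$. Very likely all its coordinates are $O(\Lambda/\sqrt n)$.

By Taylor's theorem, the unforced solution plus the linear response satisfies the forced recursion with Euclidean errors $O(\Lambda/\sqrt n)$. Stability gives

$$w^k=w^{k,(i)}-\sum_{l\le k}f_i^lH^{(i)}_{kl}a_i+O(\Lambda/\sqrt n).$$

Taking the inner product with $a_i$ proves (9). Stability also shows that, for $j\ne i$, the two values of $(x_j^k,r_j^k)$ differ by $O(\Lambda/\sqrt n)$. So the first inverse in (10) is $-H_{kk}^{(i)}+O(\Lambda/\sqrt n)$ in operator norm, which proves (10). □

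A *test family* is a deterministic collection of functions $\psi(c,\xi^0,\dots,\xi^K)$ with values in $[0,\Lambda]$. It is indexed by $k\le K$ and by a parameter in a box of dimension $O(K^2)$ and side $O(L)$. The functions must be $\Lambda$-Lipschitz jointly in $\xi$ and the parameter. The arguments $\xi^l$ are always clipped to $[-L^2,L^2]$ first.

Write $E_W$ and $P_W$ for expectation and probability when $c$ is a uniformly chosen $c_i$ and $\xi^k=G\cdot W^k$. Here $G$ is an independent standard Gaussian vector in $R^m$, and $A$ is held fixed. The *reference schedule* has every $h_k=T/K$.

PROPOSITION 2. *Fix a test family. With probability tending to one,* (10) *and the following statements hold simultaneously for all schedules, indices, and members of the family.*

(a) $n^{-1}\sum_i\psi(c_i,\xi_i)=E_W\psi+O(n^{-1/5})$.

(b) *If $\psi(c_i,\xi_i)=0$ for all $i$, then $P_W(\psi\ge1)\le\Lambda/n$.*

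(c) *$|\xi_i^k|\le CL\sqrt K|W^k|+1$. For two schedules, the second marked by a bar,*
$$|\xi_i^k-\bar\xi_i^j|\le CL\sqrt K\,|W^k-\bar W^j|+1.$$

(d) *For the reference schedule and $|s|\le L$,*
$$|\xi_i^k-\xi_i^j|\le(L+1)|W^k-W^j|+1,\qquad |\xi_i^k-sZ_i^k|\le(L+1)|W^k-sY^k|+1.$$

PROOF. First fix the schedule and $\psi$. On the set of matrices satisfying (A), stability and the remark after (7) show that $w^k$ and $\xi^k$ are $\Lambda$-Lipschitz functions of the standard Gaussian matrix $\sqrt mA$. A real Lipschitz function on this set extends to all matrices, so Gaussian concentration applies.

The Gram matrix $Q=(W^k\cdot W^l)$ is therefore very likely within $\Lambda/\sqrt n$ of a deterministic positive semidefinite matrix $\bar Q$. By (9), so is each $Q^{(i)}$. Given the other columns, $(a_i\cdot w^{k,(i)})_k$ has law $N(0,Q^{(i)})$. Now use (9) and the inequality $\|Q^{1/2}-\bar Q^{1/2}\|_\infty\le\|Q-\bar Q\|_\infty^{1/2}$. Each $\xi_i$ can be coupled with an $N(0,\bar Q)$ vector so that they very likely differ by at most $\Lambda n^{-1/4}$. The same is true of an $N(0,Q)$ vector when $Q$ is this close to $\bar Q$.

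The average in (a) is $\Lambda/\sqrt n$-Lipschitz, so it concentrates about its mean. The couplings put that mean within $\Lambda n^{-1/4}$ of $E_W\psi$.

For (b), suppose that $P_W(\psi\ge1)>\Lambda'/n$ for some matrix whose $Q$ is close to $\bar Q$. The couplings give $\sum_i\operatorname{Prob}(\psi(c_i,\xi_i)\ge\frac12)\ge\Lambda'/2$. Thus $F=(\sum_i\psi(c_i,\xi_i)^2)^{1/2}$ has $EF^2\ge\Lambda'/8$. Since $F$ is $\Lambda$-Lipschitz, it is very likely positive when $\Lambda'$ is a sufficiently high power of $\Lambda$.

Now take a union bound over a grid of mesh $n^{-3}$ in the schedules and parameters. It has at most $\exp(L^5)$ points. The quantities in (8) and (10) are $n$-Lipschitz in the schedule, so the statements extend off the grid. For (b), apply the grid statement to $(3\psi-1)_+$.

Part (c) follows from (9), the Gaussian tail bound, and a union bound over $\exp(O(KL^2))$ choices of indices and grid schedules. For (d), the projection of $\sqrt m\,a_i$ onto a plane independent of $a_i$ is longer than $L+1$ with probability at most $e^{-L}/n$. Only $O(K^2)$ planes are needed for each $i$. □

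Three test families will be used. From now on we work on the event that (A)–(C) and Proposition 2 hold for them. The remaining estimates are uniform on this event.

**4. A Recursion for One Variable.** A run $x^0,\dots,x^k$ of (2), with steps $h_l\ge0$, is *admissible* if

$$k\le K,\qquad t_k\le T,\qquad h_l\gamma_l\le\alpha\ \ (l<k),\qquad \sum_{l<k}h_l^2\le L^{-3/4}.$$

We show in Section 7 that the algorithm produces admissible runs. Here we show that each coordinate of such a run obeys the scalar recursion

$$q^l=c-\xi^l+\sum_{j<l}\kappa_{lj}(x^{j+1}-x^j),\quad r^l=\frac{q^l}{1+\lambda_l(x^l)^2},\quad x^{l+1}=x^l-h_l(x^l)^2r^l, \tag{11}$$

with $x^0=1$ and with coefficients common to all coordinates. We again write $u^l=x^lr^l$ and $\theta^l=h_lu^l$.

If $\lambda_l\ge1/C$ and $|\kappa_{lj}|\le C$, Gronwall's inequality gives

$$|r^l|+|u^l|+(x^l)^2|r^l|\le C|q^l|,\qquad |q^l|\le C\Big(1+|\xi^l|+\sum_{j<l}h_j|\xi^j|\Big). \tag{12}$$

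Also, any positive solution of (2) or (11) satisfies

$$\frac1{x^k}=1+\sum_{l<k}\frac{h_lr^l}{1-\theta^l}=1+\sum_{l<k}h_lr^l+e^k,\qquad e^k=\sum_{l<k}\frac{h_lr^l\theta^l}{1-\theta^l}\ge0. \tag{13}$$

With $e^k=0$ this is the familiar description of the continuous trajectories [1]. Put

$$V_l=X_lA^TM_l^{-1},\quad U_l=\operatorname{diag}(u^l),\quad \lambda_l=\frac1m\operatorname{tr}M_l^{-1},\quad \beta_l=\frac2m\operatorname{tr}(V_l^TU_lV_l).$$

PROPOSITION 3. *An admissible run stays in $\mathcal R$, and each coordinate satisfies* (11) *with its own $c_i$ and $\xi_i$. The quantities $\|M_l^{-1}\|_\infty$, $\lambda_l$, $1/\lambda_l$, $|W^l|$, and $|\beta_l|$ are at most $C$. Moreover,*

$$\kappa_{lj}=\beta_l+O(L^{-3/8}),\qquad \lambda_{l+1}-\lambda_l=h_l\beta_l+O(h_l^2), \tag{14}$$

$$\|q^l\|_\infty\le L^2/2,\qquad \|q^l\|_p+\|\xi^l\|_p\le Cp^{2/3}\quad(1\le p\le L^{5/4}). \tag{15}$$

PROOF. We fix the constants through two implications and then use induction.

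*First, suppose $\|e^l\|_2\le1$.* Take the inner product of (13) with $x^l-\mathbf 1$, which lies in the null space of $A$. This gives

$$\sum_i(x_i^l-1)^2/x_i^l=(t_lc+e^l)\cdot(\mathbf 1-x^l)\le(T+1)n.$$

So $\|1/x^l\|_1\le T+3$, and (A) yields $\|M_l^{-1}\|_\infty\le C$. We have $V_l^TV_l=M_l^{-1}$, $w^l=V_l^TX_lc$, and $\lambda_l\ge m/\operatorname{tr}M_l$. Also $\|u^l\|_2\le\|x^l\|_2\le C_0$ by (B). Hence the five quantities in the statement are bounded by a constant $C_1$.

*Second, suppose also that* (11) *holds with $|\kappa_{lj}|\le C_1+1$.* Proposition 2(c) gives $\|\xi^l\|_\infty=o(L^2)$. By Proposition 2(a), the average of $\exp(\min(|\xi_i^l|,L)^{3/2})$ is at most $C$. In particular, the fraction of coordinates with $|\xi_i^l|>L$ is at most $C\exp(-L^{3/2})$. These bounds and (12) imply (15).

For $k=0$, facts (C) and (8) show that both implications apply. Assume now that the proposition holds for runs shorter than $k$. By (12), (13), and (15), $\|e^k\|_2\le CL^{-3/4}\le1$ and $L^{-4}\le x^k\le L^4$. So the first implication applies at step $k$.

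Suppose for the moment that $\|r^k\|_\infty\le L^2$. Then the run agrees with (6), and $F_x=2U$, $F_r=X^2$. Put

$$\Theta_l=h_lU_l,\qquad J_l=(I-\Theta_l)^{-1}(I-2P_l\Theta_l).$$

In the variable $y^l=\delta x^l/x^l$, recursion (7) becomes

$$\delta w^l=2V_l^TU_ly^l-M_l^{-1}\delta\varphi^l,\qquad y^{l+1}=J_ly^l-h_l(I-\Theta_l)^{-1}V_l\,\delta\varphi^l.$$

Substitution into (8) gives (11), with

$$\kappa_{kl}=\frac2m\operatorname{tr}\big(V_k^TU_kJ_{k-1}\cdots J_{l+1}(I-\Theta_l)^{-1}V_l\big).$$

Since $J_j-I=(I-\Theta_j)^{-1}(I-2P_j)\Theta_j$, we have $\|J_j-I\|_p\le Ch_jp^{2/3}$ for $j<k$ and $p\le4K$. Expand a product of the $J_j$ and apply Hölder's inequality to each term:

$$\|J_{k-1}\cdots J_j\|_4\le1+\sum_{s=1}^K\frac{(CT)^s(4s)^{2s/3}}{s!}\le C.$$

Next consider one step, with primes marking the new point. We have $AX'JV=I$, so $JV-V'=P'JV$. The columns of $(I-\Theta)(I+2(I-P)\Theta)V$ lie in the range of $X'A^T$, and $P'$ annihilates them. Subtracting this matrix from $JV$, we find

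$$JV-V'=P'\Theta\big[(I-\Theta)^{-1}(I-2P)+2(I-P)\big]\Theta V.$$

Hence $\|JV-V'\|_4\le Ch^2$ and $\|V'-V\|_4\le Ch$. Telescoping gives

$$\|J_{k-1}\cdots J_{l+1}(I-\Theta_l)^{-1}V_l-V_k\|_2\le C\Big(h_l+\sum_jh_j^2\Big)\le CL^{-3/8}.$$

Since $\|u^k\|_2\le C_0$, this proves the first part of (14). The second part follows from

$$M'^{-1}-M^{-1}=V^T(2\Theta-\Theta^2)(I-\Theta)^{-1}V'.$$

For large $n$ we thus have $|\kappa_{kl}|\le C_1+1$. The second implication applies with unchanged constants and gives $\|r^k\|_\infty\le L^2/2$.

It remains to remove the supposition on $r^k$. Increase the last step continuously from $0$ to $h_{k-1}$. Every intermediate run is admissible. The norm $\|r^k\|_\infty$ starts at $\|r^{k-1}\|_\infty\le L^2/2$, and we have shown that it never lies in $(L^2/2,L^2]$. So it stays at most $L^2/2$. □

For each fixed $p$, it follows that $x^l$, $1/x^l$, and $r^l$ have bounded $\|\cdot\|_p$ norms. Also $\|x^{l+1}-x^l\|_p=O(h_l)$ and $\|e^l\|_p=O(L^{-3/4})$.

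Now take any positive solution of (11) with the coefficients of an admissible run, and put $S=\sum_{l<k}h_l|q^l|$. By (14),

$$q^l=c-\xi^l+\beta_l(x^l-1)+O(L^{-3/8}S). \tag{16}$$

Insert $h_lr^l=h_lq^l+\lambda_l(x^{l+1}-x^l)$ into (13) and sum by parts, using (14) and (16). This gives

$$1/x^k-\lambda_k(x^k-1)=1+t_kc-Z^k+e^k+O(L^{-3/8}S). \tag{17}$$

PROPOSITION 4. *Admissible runs have the following properties.*

(a) *$|W^l-W^j|\le C|t_l-t_j|$, and $W^l=W^0+t_lW'+O(t_l^{3/2})$. The vectors $W^0,W'$ have bounded length and Gram determinant at least $1/C$.*

(b) *For all $i$, and for $s$ in any fixed bounded interval,*
$$|\xi_i^l-\xi_i^j|\le CL|t_l-t_j|+o(L),\qquad |\xi_i^l-sZ_i^l|\le L|W^l-sY^l|+o(L).$$

PROOF. For two positive vectors $x$ and $\bar x$, formula (1) gives

$$w-\bar w=M^{-1}A\big((x^2-\bar x^2)\bar r\big). \tag{18}$$

Applied to consecutive points, this proves the Lipschitz bound. It also gives $w^l-w^0=M_0^{-1}A(((x^l)^2-\mathbf 1)r^l)$, where

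$$((x^l)^2-\mathbf 1)r^l=-\sum_{j<l}h_j(x^l+\mathbf 1)(x^j)^2r^jr^l.$$

Here $\|x^j-\mathbf 1\|_p=O(t_j)$ and $\|r^j-r^0\|_2=O(t_j)$. Interpolation with the sixth moment gives $\|r^j-r^0\|_3=O(t_j^{1/2})$. So the right side is $-2t_l(r^0)^2+O(t_l^{3/2})$ in $\|\cdot\|_2$. Take $W'=-2M_0^{-1}A(r^0)^2/\sqrt m$ and use (C). This proves (a).

The reference run is admissible. Indeed, by induction, Proposition 2(d) and (12) give $\gamma_l\le CL$, while $h_l=o(1/L)$. Mark this run by bars, and compare $x=x^l$ with $\bar x=\bar x^j$, where $|t_l-\bar t_j|\le T/K$. By (13),

$$\sum_i\frac{(x_i-\bar x_i)^2}{x_i\bar x_i}=-\big((t_l-\bar t_j)c+e^l-\bar e^j\big)\cdot(x-\bar x).$$

By Cauchy–Schwarz and the moment bounds, $d=(x-\bar x)/\sqrt{x\bar x}$ has $\|d\|_2\le CL^{-3/4}$. Hölder's inequality and (18) then give

$$|W^l-\bar W^j|\le C\|d\|_2^{3/4}\le CL^{-9/16}.$$

Proposition 2(c) now yields $\|\xi^l-\bar\xi^j\|_\infty=o(L)$. All steps are $o(1)$, so a comparison of Riemann sums gives $\|Z^l-\bar Z^j\|_\infty=o(L)$ and $|Y^l-\bar Y^j|=o(1)$. Thus (b) follows from Proposition 2(d). □

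**5. The Limiting Trajectory.** For an admissible run put

$$\sigma_k=\frac{\operatorname{dist}(W^k,\operatorname{span}Y^k)}{2\sqrt{\lambda_k}}.$$

We will use these consequences of (3):

$$x-\mu/x=z,\quad \mu/x=D(1-\ell),\quad \partial x/\partial z=\ell,\quad \ell(1-\ell)=\mu/D^2,\quad \dot x=\ell\dot z+\dot\mu/D.$$

Systems such as (4) are familiar from Gaussian regression [12]. Proving uniqueness through a convex problem in $L^2$ is an idea found in [4].

PROPOSITION 5. *For $t>0$, system* (4) *has a unique positive solution, which is continuously differentiable in $t$. The function $\sigma$ is positive and continuous on $(0,\infty)$ and bounded near zero. Also $v'<0$ and $v(0+)=Ec$. For fixed $\delta>0$, admissible runs with $t_k\ge\delta$ satisfy*

$$\sigma_k=\sigma(t_k)+o(1),\qquad |Y^k|=\frac{\tau(t_k)}{\mu(t_k)}+o(1),\qquad \frac{c\cdot x^k}n=v(t_k)+o(1).$$

PROOF. Take a sequence of admissible runs with $n\to\infty$ whose final times converge to a positive limit. By (14) and Proposition 4(a), along a subsequence $\lambda_k$ and $W^j\cdot W^k$ converge uniformly as functions of time. Call the first limit $\lambda(t)=1/\mu(t)$. The second is the covariance of a centered Gaussian process $\xi(t)$ that is Lipschitz in mean square. Take this process independent of $c\sim\pi$, and put

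$$Z(t)=\int_0^t\xi(s)\,ds,\qquad \hat Z=\mu Z,\qquad \tau^2=E\hat Z^2.$$

Apply Proposition 2(a) to one plus the cosine of an affine function of $(c,\xi)$. It shows that the empirical law of $(c_i,Z_i^j,Z_i^k)$ tends to the law of $(c,Z(s),Z(t))$ when $t_j\to s$ and $t_k\to t$. By (17), the coordinates of $x^k$ converge jointly with these, and with their moments, to the variable $x(t)$ of (3) with $\tau g=\hat Z(t)$.

The numbers $(x_i^k)^2a_i^TM_k^{-1}a_i$ sum to $m$. By (10) and the Sherman–Morrison formula, they equal $\lambda_k(x_i^k)^2/(1+\lambda_k(x_i^k)^2)+o(1)$. Hence $E\ell=\rho$.

By (13) and (17), $\sqrt mA^TY^j=Z^j-\lambda_j(x^j-\mathbf 1)+o(1)$ in $\|\cdot\|_2$. This vector is orthogonal to $x^k-\mathbf 1$. Passing to the limit and using Gaussian integration by parts, we get

$$E(x(s)-1)(x(t)-1)=E\hat Z(s)x(t)=\rho\,E\hat Z(s)\hat Z(t). \tag{19}$$

The case $s=t$ completes (4). Moreover $\tau>0$, since otherwise $x=1$ and $tc=0$. The reference runs, with $T$ arbitrary, supply a solution for every $t>0$.

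*Uniqueness.* A solution of (4) has $Egx=\rho\tau$, so $E(\tau g-(x-1))(x-1)=0$. Consider positive square-integrable functions $y(c,g)$ satisfying

$$Eg(y-1)\ge(\rho E(y-1)^2)^{1/2}.$$

The function $x$ is one of them. For any such $y$, Cauchy–Schwarz gives

$$\mu E(1+tc-1/x)(y-x)=E(\tau g-(x-1))(y-1)\ge0.$$

So $x$ is the unique minimizer of the strictly convex functional $E[(1+tc)y-\log y]$ over this set. This determines $x$, then $\tau$, and then $\mu$.

*Differentiability.* The function $EZ(t)^2$ is positive and continuously differentiable, and $E[\lambda(x-1)]^2=\rho EZ^2$. At fixed $Z$, the derivative of the left side in $\lambda$ is $2\lambda E(1-\ell)(x-1)^2>0$. The implicit function theorem therefore applies.

*The limit of $\sigma_k$.* Write $d\hat Z/dt=\dot\tau g+\nu g'$, where $\nu\ge0$ and $g'$ is standard Gaussian and independent of $(c,g)$. Then $\sigma_k\to\nu/(2\sqrt\mu)$. The mean-square derivative of $x(t)$ is $\dot x+\nu\ell g'$, so (19) gives

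$$\rho(\dot\tau^2+\nu^2)=E\dot x^2+\nu^2E\ell^2.$$

Since $\rho-E\ell^2=\mu ED^{-2}$, the limit is the function $\sigma$ in (5). The three limits in the statement are thus independent of the subsequence, which proves the uniform convergence.

*Positivity.* If $\nu=0$, then (19) implies $\dot x=(\dot\tau/\tau)(x-1)$. Letting $g\to-\infty$ shows that $\dot\tau=0$. Then $x\dot z+\dot\mu=0$ for all $g$, with $\dot z$ independent of $g$. This forces $\dot z=\dot\mu=0$, and hence $\mu c=0$, a contradiction.

Finally, differentiating $Egx=\rho\tau$ and the second equation of (4) gives

$$Eg\dot x=\rho\dot\tau,\qquad E(x-1-\tau g)\dot x=0. \tag{20}$$

Differentiate $1/x-\lambda(x-1-\tau g)=1+tc$, multiply by $\dot x$, and use (20). The result is

$$v'=-E(\dot x/x)^2-\lambda(E\dot x^2-\rho\dot\tau^2)<0.$$

The claims at $t=0$ follow from $|W^k|\le C$ and $\|x^k-\mathbf 1\|_2\le Ct_k$. □

PROPOSITION 6. *As $t\to\infty$, $\sigma(t)\sim1/(2t)$ and $v(t)-v(\infty)\sim(1-\rho)/t$. Also $z^*/n\to v(\infty)$ in probability.*

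PROOF. In this proof constants do not depend on $T$. Put $s=t\mu$, so that $z=1+\tau g-\mu-sc$. We first show that $\tau$ and $s$ stay in a compact subset of $(0,\infty)$ as $t\to\infty$.

Let $B$ be the event that $c<\delta$ or $|g|>1/\delta$. Since $Ecx\le1$,

$$\rho\tau=Egx\le\delta^{-2}+(Eg^21_B)^{1/2}(1+\sqrt\rho\,\tau).$$

For small $\delta$ this bounds $\tau$ above. The inequality $\sqrt\rho\,\tau\ge Ec-v(t)$ bounds it below. If $s\to\infty$ along a sequence, then $z/\sqrt\mu\to-\infty$ and $E\ell\to0$, contrary to (4). So $s$ is bounded and $\mu\to0$. If $s\to0$, then $x-(1+\tau g)_+\to0$, and $E(x-1-\tau g)(x-1)$ stays below a negative constant. But this expectation is zero.

It follows that $E[(1+g^2)/D]=O(\log t)$ and $ED^{-2}\ge\sqrt t/C$. Put $\zeta=\dot\tau g-\dot sc$. Then

$$\dot x=\ell\zeta+\dot\mu(1/D-\ell),\qquad x-1-\tau g=\mu/x-\mu-sc,$$

and (20) becomes

$$E\ell g\zeta-\rho\dot\tau=O(|\dot\mu|\log t),\qquad E\ell c\zeta=O(|\dot\mu|\log t)+o(|\dot\tau|+|\dot s|).$$

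The left sides form a linear system in $(\dot\tau,\dot s)$ with bounded coefficients and determinant

$$E\ell c^2\cdot\Big(\rho-\min_aE\ell(g-ac)^2\Big).$$

The first factor is bounded below, because $E\ell=\rho$ and $\pi(\{0\})=0$. For the second, take $a=s/\tau$. Since $\ell-1_{z>0}\to0$ and $x-z_+\to0$, we have

$$\tau^2E\ell(g-ac)^2=E(x-1)^2-\operatorname{Prob}(z<0)+o(1)=\rho\tau^2-(1-\rho)+o(1).$$

So the determinant is bounded below, and $|\dot\tau|+|\dot s|=O(|\dot\mu|\log t)$.

The identity $\dot s=\mu+t\dot\mu$ now gives $\dot\mu/\mu\sim-1/t$. Also $E\dot x^2-\rho\dot\tau^2\sim\dot\mu^2ED^{-2}$, so $\sigma\sim1/(2t)$. By (20),

$$tv'=E(1/x-1)\dot x=(1-\rho)\dot\mu/\mu+O(|\dot\mu|\log^2t),$$

which gives the claim about $v$.

Lastly, let $x$ be the endpoint of the reference run and let $x^*$ be optimal. By (13) and (B),

$$0\le T\,c\cdot(x-x^*)=(1/x-\mathbf 1-e)\cdot(x-x^*)\le n+(\mathbf 1+e)\cdot x^*\le(1+2C_0)n.$$

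Let $n\to\infty$ and then $T\to\infty$. □

**6. Step Lengths.** The ratio test depends on coordinates whose fields have order $L$. For these, the averaged bound on $e^k$ is not enough. Throughout this section, (11) has the coefficients of an admissible run of length $k$.

PROPOSITION 7. *Let a solution of* (11) *have $c\in[0,1]$, $|\xi^l|\le CL$, and $|\xi^l-\xi^j|\le CL|t_l-t_j|+o(L)$. Suppose $\theta^l\le(1+\alpha)/2$ for $l<k$. Then $|q^l|\le CL$, and*

$$q^k=-\xi^k+\beta_k(x^k-1)+o(L),\qquad 1/x^k-\lambda_k(x^k-1)=-Z^k+o(L). \tag{21}$$

PROOF. By (12) and (13), $|q^l|\le CL$ and $1/(CL)\le x^l\le CL$. In view of (16) and (17), it suffices to show that $e^k=o(L)$. The $l$th term of $e^k$ is at most

$$Ch_l|r^l|\min\big(1,|\log(x^{l+1}/x^l)|\big).$$

Fix $\eta>0$, divide $[0,T]$ into intervals of length $\eta$, and group the steps by the interval containing $t_l$.

If $x^l\ge\sqrt L$ throughout a group, then $|r^l|\le C$, and the group contributes $O(1)$. Otherwise $x^l\le C\eta L$ throughout the group, and by (16) the values $q^l$ vary by at most $C\eta L$. There are then two possibilities. If $|q^l|\le C\eta L$ throughout, the contribution is $O(\eta^2L)$. If not, $q^l$ has one sign, so $x^l$ is monotone and the logarithms telescope. The contribution is then $O(L^{-3/8}\cdot L\log L)=o(L)$.

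Summing over the groups gives $e^k\le C\eta L+o(L)$, and $\eta$ is arbitrary. □

The next proposition bounds $\gamma_k$ from below using a fictitious coordinate whose field we may choose.

PROPOSITION 8. *Fix $\eta\in(0,1)$, and let $\mathcal E\subset R^m$ be a subspace of dimension at most two. For large $n$ there are $c\in[0,1]$ and $G\in R^m$, with $\max_{l\le k}|G\cdot W^l|\le\log L$, such that the following holds. For every $\omega\in\mathcal E$ with $|\omega|\le(1-\eta)L$, the solution of* (11) *with $\xi^l=(G+\omega)\cdot W^l$ satisfies*

$$\theta^l\le\alpha+2/L\quad(l<k),\qquad u^k\le\max\big(1,(1+o(1))\gamma_k\big).$$

PROOF. Put $h_k=\min(1,\alpha/\gamma_k)$, and let $\Psi(c,\xi)=\max_{l\le k}\theta^l$ for the solution of (11). The functions $x/(1+\lambda x^2)$ and $x^2/(1+\lambda x^2)$ are bounded and Lipschitz for $x\in R$ and $\lambda\in[1/C,C]$. Therefore

$$\psi=\min(1,L(\Psi-\alpha)_+)$$

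is a test family, with the coefficients $(h,\lambda,\kappa)$ as its parameter.

This function vanishes at every actual coordinate. By Proposition 2(b), there is a $c$ for which the set

$$B=\{G:\Psi(c,(G\cdot W^l)_l)\ge\alpha+1/L\}$$

has Gaussian measure at most $\Lambda/n\le\Phi(-(1-\eta/2)L)$. Here $\Phi$ is the normal distribution function.

By the Neyman–Pearson lemma, a half-space has the largest shifted Gaussian measure among sets of a given measure. Hence

$$\operatorname{Prob}(G+\omega\in B)\le\Phi(-\eta L/2)\le n^{-\eta^2/4}.$$

Since $\Psi$ is $\Lambda$-Lipschitz, a net of $\Lambda$ values of $\omega$ determines it on the disc to within $1/L$. By a union bound, most $G$ avoid $B-\omega$ for every $\omega$ in the net. Most $G$ also satisfy $\max_l|G\cdot W^l|\le\log L$. For such a $G$ we have $\Psi\le\alpha+2/L$ on the whole disc, which gives both conclusions. □

PROPOSITION 9. *An admissible run satisfies*

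$$(\sqrt L+Lt_k)/C\le\gamma_k\le CL. \tag{22}$$

*For fixed $\delta>0$ and $t_k\ge\delta$, it satisfies $\gamma_k=(\sigma(t_k)+o(1))L$.*

PROOF. By Proposition 4(b), Proposition 7 applies to every actual coordinate. This gives $\gamma_k\le CL$. We consider three ranges of $t=t_k$.

*The range $t\ge\delta$.* Write $W^k=sY^k+W^\perp$ with $W^\perp\perp Y^k$. By Proposition 5, $s$ is bounded, and $|Y^k|$ and $|W^\perp|$ are bounded below.

If $x_i^k\notin[L^{-1/2},L^{1/2}]$, then $|u_i^k|\le C\sqrt L$ by (11). Otherwise (21) gives $Z_i^k=o(L)$ and $q_i^k=-\xi_i^k+o(L)$. Proposition 4(b) then gives $|q_i^k|\le L|W^\perp|+o(L)$. Since $x/(1+\lambda x^2)\le1/(2\sqrt\lambda)$, we conclude that $\gamma_k\le L\sigma_k+o(L)$.

For the reverse inequality, fix a small $\eta$ and apply Proposition 8 with

$$\omega=-(1-2\eta)L\frac{W^\perp}{|W^\perp|}+a\frac{Y^k}{|Y^k|},\qquad |a|\le\eta L.$$

Proposition 7 applies to these solutions, and $Z^k=a|Y^k|+O(\log L)$. By (21), $x^k$ tends to infinity at $a=\eta L$ and to zero at $a=-\eta L$. By continuity, some $a$ gives $x^k=\lambda_k^{-1/2}$. For this value (21) forces $a=o(L)$, and so

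$$u^k=(1-2\eta)L\sigma_k+o(L).$$

Since $\eta$ is arbitrary, $\gamma_k=(\sigma(t)+o(1))L$. As $\sigma>0$ on $[\delta,T]$, this also proves (22) in this range.

*The range $t\le L^{-1/2}$.* Choose $\omega$ parallel to $W^0$ with $\omega\cdot W^0=-\eta\sqrt L$, for a small constant $\eta$. By (12), $|x^l-1|\le C\eta\le\frac12$. By (11) and Proposition 4(a), $q^k=\eta\sqrt L+O(\log L)$. Hence $u^k\ge\sqrt L/C$, and Proposition 8 gives (22).

*The range $L^{-1/2}\le t\le\delta$, for a sufficiently small constant $\delta$.* Let $R$ be a small constant multiple of $L$. For $|a|\le t$, Proposition 4(a) provides $\omega\in\operatorname{span}(W^0,W')$ with

$$\omega\cdot W^0=Ra,\qquad \omega\cdot W'=-R,\qquad |\omega|\le L/2.$$

Then (11) and (12) give $q^l=R(t_l-a)+O(Rt^{3/2}+\log L)$. Fix a small $\eta$, and take $\delta$ so small that the error is at most $\eta Rt/2$.

If $a=-t$, every $q^l$ is positive, so $x^k\le1$. If $a=(1-\eta)t$, the coordinate increases at all steps with $t_l\le(1-2\eta)t$. The steps with $t_l\le t/2$ have total length at least $t/2$ and raise it by at least $Rt^2/C$. The steps with $t_l>(1-2\eta)t$ lower it by at most $C\eta^2Rt^2$. So $x^k>1$ if $\eta$ is small.

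Some intermediate $a$ therefore gives $x^k=1$. For this value $q^k\ge\eta Rt/2$, so $u^k\ge Lt/C$. Proposition 8 again gives (22). □

**7. The Iteration Count.** We can now assemble the result.

PROOF OF THE THEOREM. Take $T=t_\varepsilon+1$, and consider any run with step fractions at most $\alpha$. We claim that it is admissible as long as $k\le K$ and $t_k\le T$. If it is admissible up to step $k-1$, then (22) gives $h_l\le C/(\sqrt L+Lt_l)$ for $l<k$. In particular, $\sqrt L+Lt_{l+1}\le C(\sqrt L+Lt_l)$. Therefore

$$\sum_{l<k}h_l^2\le C\int_0^T\frac{dt}{\sqrt L+Lt}\le\frac{C\log L}L\le L^{-3/4},$$

and the claim follows by induction.

All these steps are $o(1)$, and $v$ is strictly decreasing. By Propositions 5 and 6, the gap first reaches the required level at time $t_\varepsilon+o(1)$, provided the run gets that far within $K$ steps. If $N=N(\varepsilon)\le K$, Proposition 9 gives, for every fixed $\delta>0$,

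$$\frac1L\sum_{k<N}h_k\gamma_k=\int_\delta^{t_\varepsilon}\sigma(t)\,dt+O(\delta)+o(1).$$

Thus the step fractions sum to $(\Gamma(\varepsilon)+o(1))L$. This proves (b) when $N\le K$. When $N>K$, (b) holds because $K/L\to\infty$.

If every fraction equals $\alpha$, then $h_k\ge1/(CL)$ by (22). So the run reaches the required gap in $O(L)<K$ steps. The sum of its fractions is $\alpha N$, which proves (a).

Finally, Proposition 6 gives $\log t_\varepsilon\sim\log(1/\varepsilon)$ and $\int_0^t\sigma\sim\frac12\log t$. This proves (c). □

The theorem agrees qualitatively with the experiments in [15]. The leading term for small $\varepsilon$ does not involve $m$. The slope of $\sqrt{\log n}$ on a log–log plot is $1/(2\log n)$, which falls from about $0.17$ to $0.10$ as $n$ goes from $20$ to $190$. Those experiments used uniform matrix entries and an artificial variable, however, and our proof covers neither. It also gives no rate at which $\varepsilon$ may shrink with $n$.
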